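# A SHORT PROOF OF STRONG CONVERGENCE OF A MONOTONE PROJECTION METHOD FOR ASYMPTOTICALLY QUASI-ϕ-NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Lv's strong convergence theorem for two closed, uniformly asymptotically regular, asymptotically quasi-ϕ-nonexpansive mappings (with constants $k_n\ge 1$) whose common fixed point set is nonempty and bounded. Two algebraic identities replace the usual projection lemmas and convexity estimates in the dual space. The proof works in every uniformly convex and smooth Banach space. It needs neither uniform smoothness nor Lv's condition $\beta_n\to0$.

**Keywords.** Asymptotically quasi-ϕ-nonexpansive mapping; Monotone projection method; Generalized projection; Common fixed point.

## 1. Introduction-preliminaries

Throughout, $E$ is a real Banach space with the following two properties. It is *uniformly convex*: unit vectors $u_n,v_n$ with $\|u_n+v_n\|\to2$ satisfy $u_n-v_n\to0$. It is *smooth*: the norm is Gâteaux differentiable at every nonzero point. The normalized duality mapping $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is then single-valued and bijective [1]. Put

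$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad x,y\in E,$$

so that

$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2. \tag{1.1}$$

If $\phi(\cdot,x)$ has a unique minimizer on a set $D$, that point is Alber's generalized projection $\Pi_Dx$ [2]. It exists whenever $D$ is nonempty, closed and convex; see Remark 1.3.

Let $C\subset E$, and let $T:C\to C$ have fixed point set $F(T)$. We call $T$

- *closed* if $u_n\to u$ and $Tu_n\to v$, with $u_n,u\in C$, imply $Tu=v$;
- *uniformly asymptotically regular* if $\sup_{x\in K}\|T^{n+1}x-T^nx\|\to0$ for every nonempty bounded $K\subset C$;
- *quasi-ϕ-nonexpansive* if $F(T)\neq\emptyset$ and $\phi(w,Tx)\le\phi(w,x)$ for all $w\in F(T)$ and $x\in C$;
- *asymptotically quasi-ϕ-nonexpansive* [3,4] if $F(T)\ne\emptyset$ and there are constants $k_n\ge1$ with $k_n\to1$ such that

$$\phi(w,T^nx)\le k_n\phi(w,x),\qquad \forall w\in F(T),\ x\in C,\ n\ge1.$$

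For two such mappings we use a common sequence $\{k_n\}$, for instance the termwise maximum of the two.

Martinez-Yanes and Xu [5] combined Halpern's iteration with projections in Hilbert spaces. Projections onto a decreasing sequence of sets appear in Su and Qin [6] and in Takahashi, Takeuchi and Kubota [7]. Qin, Cho, Kang and Zhou [8] applied them to a Halpern-type iteration in Banach spaces, and Plubtieng and Ungchittrakool [9] handled two mappings by averaging in $E^*$. For $T,S:C\to C$ and $F=F(T)\cap F(S)$, Lv [10] studied the scheme

$$\begin{cases}
x_0\in E,\quad C_1=C,\quad x_1=\Pi_{C_1}x_0,\\
z_n=J^{-1}(\beta_nJx_n+\gamma_nJT^nx_n+\delta_nJS^nx_n),\\
y_n=J^{-1}(\alpha_nJx_1+(1-\alpha_n)Jz_n),\\
C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)+\alpha_n(\|x_1\|^2+2\langle z,Jx_n-Jx_1\rangle)+(k_n-1)M_n\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1,
\end{cases}\tag{1.2}$$

where $M_n=\sup_{w\in F}\phi(w,x_n)$. The result is the following.

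**Theorem L** [10, Theorem 2.1]. *Suppose that $E$ is uniformly convex and uniformly smooth and that $C\subset E$ is nonempty, closed and convex. Suppose that $T,S:C\to C$ are closed, uniformly asymptotically regular and asymptotically quasi-ϕ-nonexpansive, with $F$ nonempty and bounded. If $\alpha_n,\beta_n,\gamma_n,\delta_n\in(0,1)$ satisfy $\beta_n+\gamma_n+\delta_n=1$, $\alpha_n\to0$, $\beta_n\to0$ and $\liminf_n\gamma_n\delta_n>0$, then (1.2) gives $x_n\to\Pi_Fx_1$ in norm.*

**Remark 1.1.** The definition printed in [10] has $T$ in place of $T^n$ and allows $k_n\ge0$, whereas the proof there uses $T^n$ and $k_n\ge1$, as we do.

The version with $T$ is covered by ours: letting $n\to\infty$ in it shows that $T$ is quasi-ϕ-nonexpansive, and this property passes to the iterates.

The condition $k_n\ge1$ cannot be omitted. Take $E=C=\mathbb R$, $T=S=0$, $x_0=1$, $k_1=0$ and $\alpha_1=\beta_1=\frac12$. Then $y_1=\frac34$, and $0\in C_2$ would mean $\frac9{16}\le\frac12$. So the closed set $C_2$ misses the only fixed point, and $\{x_n\}$ cannot converge to it.

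The proof in [10] begins by showing that $F$ is convex. It then uses two projection lemmas from [2], a lemma of Kamimura and Takahashi [11], the uniform continuity of $J$ and $J^{-1}$ on bounded sets, and a modulus-of-convexity inequality from [12] applied in $E^*$. Most of the effort goes into recovering $T^nx_n$ and $S^nx_n$ from their average.

Other arguments are available for related schemes. Kimura and Takahashi [13] obtain convergence of the projections from a theorem on Mosco convergence; see [14] for asymptotically quasi-ϕ-nonexpansive mappings. Bauschke, Chen and Wang [15] give a concise direct argument for one mapping in finite dimensions. As they do, we test the inequality defining $C_{n+1}$ at the limit point and identify that point by minimality. For an average of several mappings, the recent work of Uba [16, Lemma 4.4] still uses a modulus of convexity on the dual side.

Our simplification is to use no such modulus. The gap in Jensen's inequality for the average $y_n$ is a single number $c_n\ge0$, the same at every test point. Testing at a common fixed point shows that $c_n\to0$. Testing at $p=\lim x_n$ then gives $T^nx_n\to p$ and $S^nx_n\to p$ together. The identity behind this, (2.1) below, is the known bias–variance decomposition for Bregman distances; see [17, Theorem 2.3] and the references there. We have not seen it used for this purpose. No comparison of $T^nx_n$ with $S^nx_n$ or $z_n$ is needed, and the convexity of $F$ becomes a consequence of the theorem.

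The other identity we use is a substitute for the parallelogram law, employed as in the classical proof of the Hilbert projection theorem. Set

$$\Delta(u,v)=\|u\|^2+\|v\|^2-\tfrac12\|u+v\|^2\ \ge\ \tfrac12(\|u\|-\|v\|)^2 .$$

Expanding $\phi$ gives

$$\phi(u,x)+\phi(v,x)=2\phi\big(\tfrac{u+v}2,x\big)+\Delta(u,v),\qquad\forall u,v,x\in E. \tag{1.3}$$

The choice $x=v$ shows that $\Delta(u,v)\le\phi(u,v)$.

The two lemmas below are standard consequences of uniform convexity and of smoothness, respectively (compare [1,11]). We prove them, so that the only fact quoted is the bijectivity of $J$, which is needed to write down (1.2).

**Lemma 1.2.** *If $\{u_n\}$ is bounded and $\Delta(u_n,v_n)\to0$, then $u_n-v_n\to0$. In particular, $\Delta(u,v)>0$ for $u\ne v$, and $\phi(p,v_n)\to0$ implies $v_n\to p$.*

**Proof.** Otherwise, along a subsequence, $\|u_n-v_n\|\ge\varepsilon>0$ and $\|u_n\|\to r$. From $\Delta(u_n,v_n)\to0$ we get $\|v_n\|\to r$ and then $\|u_n+v_n\|\to2r$. Also $2r\ge\varepsilon$. Hence the sum of the unit vectors $u_n/\|u_n\|$ and $v_n/\|v_n\|$ has norm tending to $2$, while the norm of their difference has lower limit at least $\varepsilon/r$. This contradicts uniform convexity. ∎

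**Remark 1.3.** Let $D$ be nonempty, closed and convex. A minimizing sequence $\{u_n\}$ for $\phi(\cdot,x)$ on $D$ is bounded by (1.1), and $\Delta(u_m,u_n)\to0$ as $m,n\to\infty$ by (1.3). Thus every minimizing sequence is Cauchy, which gives both existence and uniqueness of $\Pi_Dx$.

**Lemma 1.4.** *For each $v\in E$, the function $\phi(v,\cdot)$ is norm continuous.*

**Proof.** For $t>0$, the inequalities $\phi(y\pm tv,y)\ge0$ read

$$\frac{\|y\|^2-\|y-tv\|^2}{2t}\le\langle v,Jy\rangle\le\frac{\|y+tv\|^2-\|y\|^2}{2t}.$$

By smoothness, the two bounds have the same limit as $t\downarrow0$. So $y\mapsto\langle v,Jy\rangle$ is both a supremum and an infimum of continuous functions, and is therefore continuous. ∎

## 2. Main results

The following theorem contains Theorem L.

**Theorem 2.1.** *Suppose that $E$ is uniformly convex and smooth and that $C\subset E$ is nonempty, closed and convex. Suppose that $T,S:C\to C$ are closed, uniformly asymptotically regular and asymptotically quasi-ϕ-nonexpansive with constants $k_n\ge1$, $k_n\to1$, and that $F=F(T)\cap F(S)$ is nonempty and bounded. Let $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ satisfy*

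$$\beta_n+\gamma_n+\delta_n=1,\qquad\lim_{n\to\infty}\alpha_n=0,\qquad\liminf_{n\to\infty}\gamma_n\delta_n>0.$$

*Then the sequence $\{x_n\}$ in (1.2) is well defined and converges strongly to $\Pi_Fx_1$.*

**Proof.** First, we check that the iteration is well defined. Suppose that $C_n$ is closed, convex and contains $F$, as is the case for $n=1$. Then $x_n$ and $y_n$ are defined, and $M_n<\infty$ by (1.1). Expanding $\phi(v,x_1)-\phi(v,x_n)$ shows that $C_{n+1}=\{v\in C_n:\phi(v,y_n)\le R_n(v)\}$, where

$$R_n(v)=\alpha_n\phi(v,x_1)+(1-\alpha_n)\phi(v,x_n)+\alpha_n\|x_n\|^2+(k_n-1)M_n .$$

Since $\phi(\cdot,y_n)-R_n$ is continuous and affine, $C_{n+1}$ is closed and convex. Put

$$G_n(v)=\alpha_n\phi(v,x_1)+(1-\alpha_n)\big(\beta_n\phi(v,x_n)+\gamma_n\phi(v,T^nx_n)+\delta_n\phi(v,S^nx_n)\big).$$

The four weights here are those that express $Jy_n$ as a convex combination of $Jx_1$, $Jx_n$, $JT^nx_n$ and $JS^nx_n$. So $G_n(v)$ and $\phi(v,y_n)$ both equal $\|v\|^2-2\langle v,Jy_n\rangle$ plus a constant. Evaluating their difference at $v=y_n$, we obtain

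$$G_n(v)=\phi(v,y_n)+c_n\quad\forall v\in E,\qquad\text{where } c_n=G_n(y_n)\ge0. \tag{2.1}$$

For $w\in F$, the assumption on $T$ and $S$ yields

$$\phi(w,y_n)+c_n=G_n(w)\le\alpha_n\phi(w,x_1)+(1-\alpha_n)k_n\phi(w,x_n)\le R_n(w). \tag{2.2}$$

Hence $F\subset C_{n+1}$, and the induction continues.

Next, we show that $\{x_n\}$ converges. For every $n\ge1$, the point $x_n$ minimizes $\phi(\cdot,x_1)$ on $C_n$. The minimum values $d_n=\phi(x_n,x_1)$ are nondecreasing and are at most $\phi(w,x_1)$ for any $w\in F$. So $\{d_n\}$ converges, and $\{x_n\}$ is bounded by (1.1). If $v\in C_n$, then $\frac12(v+x_n)\in C_n$, and (1.3) gives

$$\Delta(v,x_n)\le\phi(v,x_1)-d_n,\qquad\forall v\in C_n. \tag{2.3}$$

In particular, $\Delta(x_m,x_n)\le d_m-d_n$ for $m\ge n$. By Lemma 1.2, $x_{m_n}-x_n\to0$ for every choice of $m_n\ge n$; that is, $\{x_n\}$ is Cauchy. Its limit $p$ lies in every $C_n$, because these sets are closed and decreasing.

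Now we show that $p\in F$. The sequence $\{M_n\}$ is bounded by (1.1), so Lemma 1.4 gives $R_n(v)\to\phi(v,p)$ for each $v\in E$. Since $p\in C_{n+1}$, we have $\phi(p,y_n)\le R_n(p)\to0$, and so $y_n\to p$ by Lemma 1.2. Fix $w\in F$. By (2.1), (2.2) and Lemma 1.4,

$$0\le G_n(p)=\phi(p,y_n)+c_n\le\phi(p,y_n)+R_n(w)-\phi(w,y_n)\longrightarrow 0+\phi(w,p)-\phi(w,p)=0 .$$

All terms of $G_n(p)$ are nonnegative. The weights $(1-\alpha_n)\gamma_n$ and $(1-\alpha_n)\delta_n$ are at least $(1-\alpha_n)\gamma_n\delta_n$, which has a positive lower limit. Therefore $\phi(p,T^nx_n)\to0$ and $\phi(p,S^nx_n)\to0$, and Lemma 1.2 gives

$$T^nx_n\to p,\qquad S^nx_n\to p. \tag{2.4}$$

Uniform asymptotic regularity on the bounded set $\{x_n:n\ge1\}$ yields $T(T^nx_n)\to p$. As $T$ is closed, $Tp=p$. In the same way, $Sp=p$.

Finally, take $v=w\in F$ in (2.3) and let $n\to\infty$. This gives $\Delta(w,p)\le\phi(w,x_1)-\phi(p,x_1)$. Since $\Delta(w,p)>0$ for $w\ne p$, the point $p$ is the unique minimizer of $\phi(\cdot,x_1)$ on $F$. That is, $p=\Pi_Fx_1$. ∎

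**Remark 2.2.** The proof does not use that $F$ is closed and convex, and this fact now follows. Choose $x_0$ in the closed convex hull of $F$. Then $x_1=x_0$ lies in every $C_n$, so $x_n=x_0$ for all $n$. Theorem 2.1 gives $x_0\in F$.

For quasi-ϕ-nonexpansive mappings, the same argument proves Corollary 2.4 of [10] under weaker assumptions.

**Corollary 2.3.** *Let $E$, $C$ and the control sequences be as in Theorem 2.1. Suppose that $T,S:C\to C$ are closed and quasi-ϕ-nonexpansive, with $F=F(T)\cap F(S)\neq\emptyset$. In (1.2), replace $T^n,S^n$ by $T,S$ and delete the term $(k_n-1)M_n$. Then $\{x_n\}$ is well defined and converges strongly to $\Pi_Fx_1$.*

**Proof.** Make the same replacements in the proof of Theorem 2.1, with $k_n=1$. Boundedness of $F$ was used only to control the deleted term. Now (2.4) reads $Tx_n\to p$ and $Sx_n\to p$. Since $x_n\to p$, closedness gives $p\in F$ without asymptotic regularity. The last step is unchanged. ∎

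Taking $S=T$, $\beta_n=0$ and $\gamma_n=\delta_n=\frac12$ in Corollary 2.3 gives Corollary 2.5 of [10], again without uniform smoothness.
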